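\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,bm}

\newcommand{\s}{\bm{\varSigma}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\Gam}{\bm{\varGamma}}
\newcommand{\xx}{\bm{x}}
\newcommand{\XX}{\bm{X}}
\newcommand{\el}{\bm{l}}
\newcommand{\uu}{\bm{u}}
\newcommand{\Hm}{\overset{m}{H}}
\newcommand{\He}{\overset{e}{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\title{Information loss of the sample eigenvalues of a multivariate normal distribution\\ --a projection view--}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheena determined, up to an error $O(n^{-1})$, the Fisher information on the eigenvalues of a normal covariance matrix that is lost when the sample eigenvectors are discarded. The derivation substitutes a metric and embedding curvatures into a general expansion of Amari. We give a short direct proof with the same error term, which uses neither Amari's expansion nor any geometry. Differentiating the likelihood twice along a plane rotation gives a random variable whose conditional mean, given the sample eigenvalues, is exactly zero. A linear combination of these variables approximates the lost part of the score, and the error enters the information loss only through its square. We also give brief derivations of the metric and the curvatures, and a corrected form of the accompanying variance expansion.
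\end{abstract}
\noindent
MSC(2020) \textit{Subject Classification}: Primary 62H12; Secondary 62B10, 62F12\\
\textit{Key words and phrases:} information loss, sample eigenvalues, Wishart matrix, projected score, embedding curvature.

\section{Introduction}
Let $\xx_1,\ldots,\xx_n$ be independent observations from the $p$-dimensional distribution $N(\bm 0,\s)$, where $n\ge p\ge 2$ and
$$
\s=\Gam\Lam\Gam^\top,\qquad \Lam=\diag(\lam),\qquad \lambda_1>\cdots>\lambda_p>0,
$$
with $\Gam$ orthogonal. Write $\el=(l_1,\ldots,l_p)$ for the eigenvalues, in decreasing order, of the sufficient statistic $\bm S=\sum_i\xx_i\xx_i^\top$. Let $g_{ab}(\bm S)$ and $g_{ab}(\el)$ be the $(\lambda_a,\lambda_b)$ elements of the Fisher information matrices of $\bm S$ and $\el$. The cost of basing the inference for $\lam$ on $\el$ alone is measured by
$$
\Delta g_{ab}(\el)\triangleq g_{ab}(\bm S)-g_{ab}(\el).
$$
The main result of Sheena \cite[Proposition 4]{Sheena} is that $\Delta g_{ab}(\el)=B_{ab}+O(n^{-1})$ for fixed $\s$, where
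\begin{equation}
\label{B}
B_{aa}=\frac{1}{2\lambda_a^2}\sum_{t\ne a}\frac{\lambda_t^2}{(\lambda_t-\lambda_a)^2},
\qquad
B_{ab}=-\frac{1}{2(\lambda_a-\lambda_b)^2}\quad(a\ne b).
\end{equation}

The proof in \cite{Sheena}, the only one known to us, rests on the formula of Amari \cite{Amari} for the information loss in a curved exponential family, which extends the work of Efron \cite{Efron}. That formula supplies all of the asymptotic analysis, including the remainder. The metric and the embedding curvatures that appear in it are then calculated element by element and contracted. Related asymptotic work concerns the density of $\el$, which contains an integral over the orthogonal group; see Anderson \cite{Anderson} and Muirhead and Chikuse \cite{MC}. For the loss of information under reduction to invariant events in a general model, see Cheng \cite{Cheng}.

The information loss is a mean conditional covariance given $\el$, so a direct proof has two obstacles to overcome: 1) the conditional distribution is complicated; 2) the natural expansions proceed in powers of $n^{-1/2}$, whereas the claimed error is $O(n^{-1})$. One exact identity removes both. When $\s=\Lam$,
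\begin{equation}
\label{key}
E\left[\frac{S_{st}^2}{\lambda_s\lambda_t}-\frac{S_{ss}-S_{tt}}{\lambda_s-\lambda_t}\;\middle|\;\el\right]=0,\qquad s\ne t,
\end{equation}
for every $n$. We write the score as the sum of a function of $\el$, a linear combination of the variables in \eqref{key}, and a remainder of order $n^{-1/2}$. No other conditional expectation has to be evaluated. Moreover, since \eqref{key} is exact, the remainder contributes only its square.

The tools are classical. The description of information loss as the conditional variance of the score, and the idea of approximating the lost part by a quadratic form, underlie \cite{Efron} and \cite{Amari}. Projection onto higher derivatives of the likelihood goes back to Bhattacharyya \cite{Bhat}. Closest to our argument is the projected score method of Small and McLeish \cite{SM} and Waterman and Lindsay \cite{WL}, where derivatives in a nuisance parameter are used to adjust a score and to approximate conditional scores. The perturbation expansion of $\el$ was used by Lawley \cite{Lawley}. Our contribution is to combine these ideas, through \eqref{key}, into a complete elementary proof.

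Sections \ref{sec:metric} and \ref{sec:curv} treat the metric and the curvatures. They serve only to recover the geometrical meaning of \eqref{B}. Section \ref{sec:est} states the results on the variance and on the information loss, and Section \ref{sec:remark} adds two comments. The statements are numbered as in \cite{Sheena} and are proved in the Appendix. \emph{The whole proof of the main result is Section \ref{proof4}}, which uses none of the other propositions.

Throughout, $\alpha,\beta$ run over the pairs $(s,t)$ with $s<t$, and $(t,s)$ denotes the same pair as $(s,t)$. We write $\delta(\cdot)$ for the indicator of a condition. Put
\begin{equation}
\label{c}
c_{a\alpha}\triangleq
\begin{cases}
\dfrac{\lambda_t}{2\lambda_a(\lambda_t-\lambda_a)},&\text{if $\alpha=(a,t)$},\\[2mm]
0,&\text{if $\alpha$ does not contain $a$}.
\end{cases}
\end{equation}
Two distinct indices lie in exactly one common pair, so \eqref{B} can be written as
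\begin{equation}
\label{gram}
B_{ab}=2\sum_\alpha c_{a\alpha}c_{b\alpha},\qquad 1\le a,b\le p.
\end{equation}

\section{Riemannian Manifold and Metric}
\label{sec:metric}
A tangent vector to the family $\{N(\bm0,\s)\}$ is a symmetric matrix, and the Fisher metric of one observation is
\begin{equation}
\label{metric}
\langle\bm A,\bm A'\rangle=\tfrac12\tr(\s^{-1}\bm A\s^{-1}\bm A')
\end{equation}
(Skovgaard \cite{Skovgaard}). The spectral coordinates $(\lam,\uu)$ of \cite{Sheena} are defined by $\s=\Gam e^{\bm U}\Lam e^{-\bm U}\Gam^\top$, where $\bm U$ is skew-symmetric with $U_{st}=u_{st}$ for $s<t$. Let $\partial_a=\partial/\partial\lambda_a$ and $\partial_{(s,t)}=\partial/\partial u_{st}$. All components below are evaluated at $\uu=\bm0$, and upper indices denote the inverse of the metric.

\begin{prop}
\label{p1}
The metric is diagonal in the spectral coordinates, with
$$
g_{aa}=\frac1{2\lambda_a^2},\qquad g_{(s,t)(s,t)}=\frac{(\lambda_s-\lambda_t)^2}{\lambda_s\lambda_t}.
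$$
\end{prop}
A short derivation of the $\uu$-components is also given by Wahl \cite[Lemma 2]{Wahl}.

\section{Embedding Curvatures}
\label{sec:curv}
Let $\mathcal M$ be the submanifold on which the eigenvectors are fixed, and $\mathcal A$ the one on which the eigenvalues are fixed. The connections $\nabla^m$ and $\nabla^e$ are the flat connections whose affine coordinates are the elements of $\s$ and of $\s^{-1}$, respectively. The embedding curvatures of interest are
$$
\He_{ab\alpha}\triangleq\langle\nabla^e_{\partial_a}\partial_b,\partial_\alpha\rangle,\qquad
\Hm_{ab\alpha}\triangleq\langle\nabla^m_{\partial_a}\partial_b,\partial_\alpha\rangle,\qquad
\Hm_{\alpha\beta a}\triangleq\langle\nabla^m_{\partial_\alpha}\partial_\beta,\partial_a\rangle.
$$
The first two belong to $\mathcal M$ and the third to $\mathcal A$.

\begin{prop}
\label{p2}
We have $\He_{ab\alpha}=\Hm_{ab\alpha}=0$ and
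$$
\Hm_{\alpha\beta a}=
\begin{cases}
\lambda_a^{-2}(\lambda_t-\lambda_a),&\text{if $\alpha=\beta=(a,t)$},\\
0,&\text{otherwise}.
\end{cases}
$$
\end{prop}

Contraction identifies $B_{ab}$ with the curvature term of Amari's formula and gives the statistical curvature $\gamma(\mathcal A)$.
\begin{coro}
\label{c1}
Let $Q_{ab}\triangleq\sum_{\alpha,\beta,\alpha',\beta'}\Hm_{\alpha\beta a}\Hm_{\alpha'\beta'b}\,g^{\alpha\alpha'}g^{\beta\beta'}$. Then $Q_{ab}=2B_{ab}$ and
$$
\gamma(\mathcal A)\triangleq\sum_{a,b}g^{ab}Q_{ab}=2\sum_{a<b}\frac{\lambda_a^2+\lambda_b^2}{(\lambda_a-\lambda_b)^2}.
$$
\end{coro}

\section{Estimation of $\lam$ when $\Gam$ is known}
\label{sec:est}
\subsection{Asymptotic Variance}
Two estimators are compared in \cite{Sheena}. The first is the maximum likelihood estimator $\hat\lambda_a=n^{-1}(\Gam^\top\bm S\Gam)_{aa}$. The variables $n\hat\lambda_a/\lambda_a$ are independent $\chi^2_n$, so it is unbiased with covariance exactly $2n^{-1}\lambda_a^2\,\delta(a=b)$. The second is the bias-corrected version of $\bar\el\triangleq n^{-1}\el$,
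$$
l_a^*=\bar l_a+n^{-1}\kappa_a(\bar\el),\qquad
\kappa_a(\lam)\triangleq\sum_{t\ne a}\frac{\lambda_a\lambda_t}{\lambda_t-\lambda_a}.
$$
The poles of $\kappa_a$ make the second moment of $l_a^*$ infinite, so the expansion stated for it in \cite{Sheena} requires a truncation. Fix a compact set $K\subset\{\mu_1>\cdots>\mu_p>0\}$ and put
$$
\tilde l_a\triangleq\bar l_a+n^{-1}\kappa_a(\bar\el)\,\delta(\bar\el\in K).
$$

\begin{prop}
\label{p3}
For every $n\ge p$, $E[(l_a^*-\lambda_a)^2]=\infty$. If $\lam$ is an interior point of $K$, then
$$
E[(\tilde l_a-\lambda_a)(\tilde l_b-\lambda_b)]
=\frac{2\lambda_a^2}{n}\,\delta(a=b)+\frac{4\lambda_a^2\lambda_b^2}{n^2}B_{ab}+O(n^{-3}).
$$
\end{prop}
The right-hand side is the one given in \cite[Proposition 3]{Sheena}.

\subsection{Asymptotic Information Loss}
We now state the main result.
\begin{prop}
\label{p4}
For every $\Gam$, every $\lambda_1>\cdots>\lambda_p>0$ and all $1\le a,b\le p$,
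$$
\Delta g_{ab}(\el)=B_{ab}+O(n^{-1}),
$$
where $B_{ab}$ is given by \eqref{B}.
\end{prop}

\section{Remark}
\label{sec:remark}
\begin{enumerate}
\item For given $a$ and $b$, the proof of Proposition \ref{p4} involves only the pairs that contain $a$ or $b$. The conclusion therefore holds whenever $\lambda_a$ and $\lambda_b$ are simple, even if other eigenvalues coincide. This includes the simple spikes of a spiked covariance matrix, where the metric components of Proposition \ref{p1} may form a singular matrix.

\item The proof also gives a bound for finite samples. With $w_\alpha$ as in Section \ref{proof4}, let $W_{ab}=\sum_{\alpha,\beta}c_{a\alpha}c_{b\beta}E[w_\alpha w_\beta]$, which does not depend on $n$. By \eqref{YY}, $E[T_aT_b]=B_{ab}-n^{-1}(B_{ab}-W_{ab})$. The left-hand side of \eqref{final} is a Gram matrix. Hence, for all $n\ge p$,
$$
\bigl(\Delta g_{ab}(\el)\bigr)\ \ge\ \bigl(B_{ab}+n^{-1}(B_{ab}-W_{ab})\bigr)
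$$
in the positive semidefinite order.
\end{enumerate}

\section{Appendix}
Replacing $\xx_i$ by $\Gam^\top\xx_i$ preserves $\el$, the metric and both connections. We therefore take $\Gam=\bm I_p$ in all the proofs. The standard basis vectors are denoted by $\bm e_1,\ldots,\bm e_p$.

\subsection{Proof of Proposition \ref{p1}}
Since $\s=\Lam+\bm U\Lam-\Lam\bm U+O(\|\uu\|^2)$, the tangent vectors are
$$
\partial_a=\bm e_a\bm e_a^\top,\qquad
\partial_{(s,t)}=(\lambda_t-\lambda_s)(\bm e_s\bm e_t^\top+\bm e_t\bm e_s^\top),\quad s<t.
$$
At $\s=\Lam$ the metric \eqref{metric} is $\frac12\sum_{i,j}A_{ij}A'_{ij}/(\lambda_i\lambda_j)$. No two of the matrices above have a nonzero element in the same position, and their squared norms are as stated. \hfill$\square$

\subsection{Proof of Proposition \ref{p2}}
On $\mathcal M$ both $\s$ and $\s^{-1}$ are diagonal. Hence $\nabla^m_{\partial_a}\partial_b=\partial_a\partial_b\s$ and $\nabla^e_{\partial_a}\partial_b=-\s(\partial_a\partial_b\s^{-1})\s$ are diagonal matrices, and are orthogonal to $\partial_\alpha$.

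Next, $\Hm_{\alpha\beta a}=\langle\partial_\alpha\partial_\beta\s,\bm e_a\bm e_a^\top\rangle=\partial_\alpha\partial_\beta\sigma_{aa}/(2\lambda_a^2)$, where $\sigma_{aa}$ is the $(a,a)$ element of $\s$. The rows of $e^{\bm U}$ have length one, so
$$
\sigma_{aa}=\lambda_a+\sum_{t\ne a}(\lambda_t-\lambda_a)\{(e^{\bm U})_{at}\}^2
=\lambda_a+\sum_{t\ne a}(\lambda_t-\lambda_a)U_{at}^2+O(\|\uu\|^3).
$$
The second derivatives at $\uu=\bm0$ give the result. \hfill$\square$

\subsection{Proof of Corollary \ref{c1}}
Propositions \ref{p1} and \ref{p2} give $\Hm_{\alpha\beta a}\,g^{\alpha\alpha}=2c_{a\alpha}\delta(\alpha=\beta)$. Thus $Q_{ab}=4\sum_\alpha c_{a\alpha}c_{b\alpha}=2B_{ab}$, and $\gamma(\mathcal A)=\sum_a4\lambda_a^2B_{aa}$ has the stated value by \eqref{B}. \hfill$\square$

\subsection{Proof of Proposition \ref{p4}}
\label{proof4}
Expectations are taken under $\s=\Lam$, and $\|\cdot\|_2$ is the $L^2$ norm. The likelihood ratio of $\bm S$ for $\s$ against $\Lam$ is
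$$
R(\s)=\bigl(|\Lam|/|\s|\bigr)^{n/2}\exp\bigl\{-\tfrac12\tr\bigl((\s^{-1}-\Lam^{-1})\bm S\bigr)\bigr\},
$$
and that of $\el$ is $E[R(\s)\mid\el]$. We may differentiate under expectations. Indeed, for fixed $n$ and any $\varepsilon>0$, $R$ and its first two derivatives are bounded near $\Lam$ by a multiple of $e^{\varepsilon\tr\bm S}$, which is integrable for small $\varepsilon$, even after multiplication by a polynomial in $\bm S$. The scores of $\bm S$ and $\el$ for $\lambda_a$ are thus
$$
\xi_a\triangleq\frac{S_{aa}-n\lambda_a}{2\lambda_a^2}\qquad\text{and}\qquad E[\xi_a\mid\el].
$$
Since conditional expectation is an orthogonal projection,
\begin{equation}
\label{loss}
\Delta g_{ab}(\el)=E[\eta_a\eta_b],\qquad \eta_a\triangleq\xi_a-E[\xi_a\mid\el].
\end{equation}
We shall compare $\eta_a$ with
$$
T_a\triangleq\sum_\alpha c_{a\alpha}Y_\alpha,\qquad\text{where}\quad
Y_{(s,t)}\triangleq\frac1n\left(\frac{S_{st}^2}{\lambda_s\lambda_t}-\frac{S_{ss}-S_{tt}}{\lambda_s-\lambda_t}\right).
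$$

\medskip\noindent
\textit{Step 1: $E[T_a\mid\el]=0$.}
Obtain $\s_\theta$ from $\Lam$ by rotating the eigenvectors $\bm e_s,\bm e_t$ to $\bm e_s\cos\theta+\bm e_t\sin\theta$ and $\bm e_t\cos\theta-\bm e_s\sin\theta$. With $k=\lambda_t^{-1}-\lambda_s^{-1}\ne0$,
$$
\log R(\s_\theta)=\frac k2\bigl\{S_{st}\sin2\theta-(S_{ss}-S_{tt})\sin^2\theta\bigr\},
$$
and so
$$
\frac{d^2}{d\theta^2}R(\s_\theta)\Big|_{\theta=0}=k^2S_{st}^2-k(S_{ss}-S_{tt})=nk(\lambda_s-\lambda_t)Y_{(s,t)}.
$$
The distribution of $\el$ does not depend on $\theta$, that is, $E[R(\s_\theta)\mid\el]=1$. Differentiating twice gives $E[Y_{(s,t)}\mid\el]=0$, which is \eqref{key}.

\medskip\noindent
\textit{Step 2: $\|\eta_a-T_a\|_2=O(n^{-1/2})$.}
Put $\XX=n^{-1}\bm S-\Lam$, with Frobenius norm $\|\XX\|$. This is an average of $n$ i.i.d.\ centered matrices with finite moments. When a product of $d$ of its elements is expanded, only the terms with at most $d/2$ distinct sample indices can have nonzero mean. Hence $E\|\XX\|^2=O(n^{-1})$ and $E\|\XX\|^6=O(n^{-3})$.

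Since $\lambda_a$ is simple, the $a$th eigenvalue $\bar l_a=l_a/n$ of $\Lam+\XX$ and its eigenvector $\bm v$, normalized by $v_a=1$, are smooth functions of $\XX$ near $\bm 0$. In particular $\bar l_a=\lambda_a+O(\|\XX\|)$ and $\bm v=\bm e_a+O(\|\XX\|)$. Row $t\ne a$ of $(\Lam+\XX)\bm v=\bar l_a\bm v$ gives $v_t=X_{at}/(\lambda_a-\lambda_t)+O(\|\XX\|^2)$, and then row $a$ gives
\begin{equation}
\label{pert}
\bar l_a=\lambda_a+X_{aa}+\sum_{t\ne a}\frac{X_{at}^2}{\lambda_a-\lambda_t}+O(\|\XX\|^3).
\end{equation}
This estimate holds for all symmetric $\XX$, because outside a neighborhood of $\bm0$ every term is $O(\|\XX\|^3)$. Multiply \eqref{pert} by $n/(2\lambda_a^2)$ and substitute $nX_{at}^2/(\lambda_a\lambda_t)=Y_{(a,t)}+1+O(\|\XX\|)$. We obtain
\begin{equation}
\label{decomp}
\xi_a=\Bigl\{\frac{l_a-n\lambda_a}{2\lambda_a^2}+\sum_\alpha c_{a\alpha}\Bigr\}+T_a+r_a,
\qquad r_a=O(\|\XX\|+n\|\XX\|^3).
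\end{equation}
The moment bounds give $\|r_a\|_2=O(n^{-1/2})$. The expression in braces is a function of $\el$, so Step 1 yields $\eta_a-T_a=r_a-E[r_a\mid\el]$, whose norm is at most $\|r_a\|_2$.

\medskip\noindent
\textit{Step 3: $E[\xi_aT_b]=B_{ab}$ and $E[T_aT_b]=B_{ab}+O(n^{-1})$.}
Under $\s=\diag(\bm\mu)$ the mean of $Y_{(s,t)}$ is
$$
\frac{\mu_s\mu_t}{\lambda_s\lambda_t}-\frac{\mu_s-\mu_t}{\lambda_s-\lambda_t}.
$$
Differentiation in $\mu_a$ at $\bm\mu=\lam$ gives $E[\xi_aY_\alpha]=2c_{a\alpha}$, and the first claim follows from \eqref{gram}.

For the second, define for $\alpha=(s,t)$ the following functions of a single observation:
$$
z_\alpha(\xx)=\frac{x_sx_t}{\sqrt{\lambda_s\lambda_t}},\qquad
w_\alpha(\xx)=z_\alpha(\xx)^2-\frac{x_s^2-x_t^2}{\lambda_s-\lambda_t}.
$$
They have mean zero, the $z_\alpha$ are orthonormal, and
$$
nY_\alpha=2\sum_{i<j}z_\alpha(\xx_i)z_\alpha(\xx_j)+\sum_iw_\alpha(\xx_i).
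$$
Terms that involve different sets of observations are orthogonal. Therefore
\begin{equation}
\label{YY}
E[Y_\alpha Y_\beta]=2(1-n^{-1})\,\delta(\alpha=\beta)+n^{-1}E[w_\alpha w_\beta],
\end{equation}
and the second claim also follows from \eqref{gram}.

\medskip\noindent
\textit{Conclusion.}
By Steps 1 and 3, $E[\eta_aT_b]=E[\xi_aT_b]=B_{ab}$. Together with \eqref{loss} this gives
\begin{equation}
\label{final}
E[(\eta_a-T_a)(\eta_b-T_b)]=\Delta g_{ab}(\el)-2B_{ab}+E[T_aT_b].
\end{equation}
The left-hand side is $O(n^{-1})$ by Step 2 and the Cauchy--Schwarz inequality. The right-hand side is $\Delta g_{ab}(\el)-B_{ab}+O(n^{-1})$ by Step 3. \hfill$\square$

\subsection{Proof of Proposition \ref{p3}}
The density of $\el$ is $\prod_{s<t}(l_s-l_t)$ times a function that is continuous and positive on $\{l_1\ge\cdots\ge l_p>0\}$ (Muirhead \cite[Theorem 3.2.18]{Muirhead}). Take a point of this set at which $l_a$ equals one neighboring eigenvalue and there is no other tie. Let $y$ denote the gap between these two eigenvalues. Near that point the density is at least a positive multiple of $y$, and $(l_a^*-\lambda_a)^2$ is at least a positive multiple of $y^{-2}$. Since $1/y$ is not integrable at zero, the first assertion follows.

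For the second we keep the notation of Section \ref{proof4}. The statistic $D_a\triangleq n\tilde l_a-S_{aa}$ satisfies $n(\tilde l_a-\lambda_a)=nX_{aa}+D_a$, and $E[n^2X_{aa}X_{bb}]=2n\lambda_a^2\,\delta(a=b)$. It is thus enough to prove, for all $a,b$, that
\begin{equation}
\label{need}
E[D_aD_b]=4\lambda_a^2\lambda_b^2B_{ab}+O(n^{-1}),\qquad E[nX_{aa}D_b]=O(n^{-1}).
\end{equation}

We first show that each expectation in \eqref{need} is a constant plus $O(n^{-1})$, locally uniformly in $\lam$ in the interior of $K$. By the counting in Step 2, the mean of a product of $d$ elements of $\XX$ is a polynomial in $n^{-1}$ divisible by $n^{-\lceil d/2\rceil}$. Let $j\ge0$, and let $F$ be a measurable function of polynomial growth that is smooth near $\bm0$ and has no Taylor terms of degree below $2j-1$. Expanding $F$ up to degree $2j+1$ shows that $n^jE[F(\XX)]$ is a constant plus $O(n^{-1})$. Now $D_a=nf_a+h_a$, where
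$$
f_a=\bar l_a-\lambda_a-X_{aa}=O(\|\XX\|^2),\qquad
h_a=\kappa_a(\bar\el)\,\delta(\bar\el\in K)=\kappa_a(\lam)+O(\|\XX\|).
$$
Both functions are smooth in $(\lam,\XX)$ near $\XX=\bm0$, and the bounds are locally uniform in $\lam$. Hence $D_aD_b$ and $nX_{aa}D_b$ are sums of terms $n^jF(\XX)$ of the above kind with $j\le2$, as required.

It remains to identify the two constants. As $\kappa_a(\lam)=2\lambda_a^2\sum_\alpha c_{a\alpha}$, equation \eqref{decomp} shows that $\|D_a+2\lambda_a^2T_a\|_2\to0$. By Steps 1 and 3, $E[D_a]\to0$ and $E[D_aD_b]\to4\lambda_a^2\lambda_b^2B_{ab}$. Finally,
$$
E[nX_{aa}D_b]=2\lambda_a^2E[\xi_aD_b]=2\lambda_a^2\frac{\partial}{\partial\lambda_a}E[D_b].
$$
These derivatives converge locally uniformly, and the functions $E[D_b]$ of $\lam$ converge to zero. The limit of the derivatives is therefore zero, which proves \eqref{need}. \hfill$\square$

\end{document}
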